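# Certified Relative Error Order Sketches and the Entropy of the Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study comparison-based order sketches that answer each rank query with an interval that always contains the true rank. Randomness may affect only the width of the interval. For a random stream of $N$ distinct elements, let $D_r$ be the number of bits of entropy by which the arrival times of the $r$ smallest elements fall short of those of a random order. We give a one-scan sketch, with a single parameter $k$, that stores $O(k\log N)$ elements and has expected width $O((r+D_r)/k)$ at ranks up to $r$. This holds for every stream distribution independent of the sketch's coins, provided that $k$ is at least a constant times $\log N$.

We also prove a matching lower bound. For $0\le I\le\log N$ and $N^{-1/4}\le\epsilon\le1/\log N$, expected relative width $\epsilon$ on all distributions with $D_r\le Ir$ for every $r$ takes $\Theta(\frac{1+I}{\epsilon}\log N)$ stored elements. The lower bound applies to the expected space of randomized sketches that know the distribution. In particular, the known deterministic lower bounds for quantile summaries extend to zero-error randomized algorithms (for relative error, when $\epsilon\ge N^{-1/4}$).

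## 1 Introduction

An order sketch summarizes a data stream so that ranks and quantiles can be estimated at any time. When the tail of the data matters most, the error at rank $r$ should be at most $\epsilon r$.

Zhang, Lin, Xu, Korn and Wang [16] gave a randomized sketch with this guarantee and two space bounds. For constant confidence, it stores $O(\epsilon^{-2}\log\epsilon^2N)$ elements in the worst case. On independent, identically distributed (i.i.d.) elements it stores $O(\epsilon^{-1}\log\epsilon^{-1}\log^{2+\alpha}\epsilon N)$ on average, for any fixed $\alpha>0$. Their experiments also showed small space on partly sorted streams, on mixtures of regimes and on stock prices, none of which is i.i.d. This raises the question of which property of a stream makes it cheap to summarize.

For sketches that may occasionally be wrong, the arrival order is now known to matter little. Space close to $\epsilon^{-1}\log\epsilon N$ suffices on every stream [6, 9]. Such sketches give no warning when they fail, however. Deterministic summaries [3, 7, 15] report bounds $r^-\le r\le r^+$ that always hold, and they need $\Omega(\epsilon^{-1}\log^2\epsilon N)$ elements in the worst case [5]. The hard stream of [5] is tailored to one deterministic algorithm, so it leaves two questions open. How much randomness must a stream have for guaranteed bounds to become cheap? Can the sketch's own coins replace that randomness?

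We answer both questions in terms of the entropy deficiency $D_r$. Our contributions are the following.

1. **An upper bound for every distribution** (Theorem 1). If $k\ge C_0\log N$ for an absolute constant $C_0$, then $O(k\log N)$ elements give bounds that always hold and have expected width $O((r+D_r)/k)$ at ranks up to $r$. The sketch knows neither $N$ nor the distribution.
2. **A matching lower bound** (Theorem 2). Within the parameter range of the abstract, the optimal space for the class $D_r\le Ir$ is $\Theta(\frac{1+I}{\epsilon}\log N)$. The class with $I=0$ contains i.i.d. streams, and the class with $I=\log N$ contains all streams. Mixtures of $m$ equally long sources, and dependent streams with densities within a factor $m$ of a fixed one, have $I=O(\log2m)$.
3. **Coins do not replace a random order** (Corollaries 2 and 3). For $N^{-1/4}\le\epsilon\le2^{-11}$, a zero-error randomized sketch needs expected space $\Omega(\epsilon^{-1}\log^2N)$ on one explicit distribution. For absolute error $\epsilon N$ the bound is $\Omega(\epsilon^{-1}\log\epsilon N)$.

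As a by-product, the deterministic part of our sketch achieves relative error $\epsilon$ with $O(\epsilon^{-1}\log^2N)$ elements, given an upper bound $N$ on the length. The best published comparison-based bound is $O(\epsilon^{-1}\log^3\epsilon N)$ [15, 6].

Section 2 gives definitions and related work. Section 3 presents a deterministic summary for weighted elements. Section 4 presents a randomized technique that bundles the stream into few weighted elements. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background Information

Logarithms are base 2, and $\log^+z=\max(0,\log z)$. Table 1 lists the main notation.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $N$ | number of elements seen so far |
| $r(x)$ | number of elements that are at most $x$ |
| $r^-(x),\ r^+(x)$ | reported bounds on $r(x)$ |
| $W_r$ | largest width at a value of rank at most $r$ |
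| $T_i$ | arrival time of the $i$th smallest element |
| $D_r$ | entropy deficiency of $(T_1,\dots,T_r)$ |
| $k$ | space parameter |

### 2.1 Problem Statement

A stream consists of distinct real numbers arriving at times $1,2,\dots$. We use the comparison model of [5]. A sketch holds some stream elements and arbitrary auxiliary state. It learns about values only by comparing stored elements with each other, with the arriving element, and with a query value. A dropped element cannot be recovered.

*Space* is the number of stored elements. In our algorithms each stored element carries $O(1)$ numbers, which we treat as exact.

**Certified sketch.** A possibly randomized sketch is *certified* if $r^-(x)\le r(x)\le r^+(x)$ for every stream, every outcome of its coins and every query $x$. Its *width at rank $r$* is
$$W_r=\max\{r^+(x)-r^-(x):\ r(x)\le r\}.$$

Our sketch also answers the rank-element queries of [16]. Given $r$, the smallest stored $y$ with $r^+(y)\ge r$ has rank in $[r-W_r,\,r]$.

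Conversely, suppose that a sketch always answers rank-element queries with relative error $\epsilon$. Let $r^*$ be the largest rank whose answer is at most $x$, or 0 if there is none. Then $[(1-\epsilon)r^*,(1+\epsilon)(r^*+1)]$ contains $r(x)$, so the sketch is certified with $W_r=O(\epsilon r+1)$.

**Entropy deficiency.** Let the stream be drawn from a distribution independent of the sketch's coins. With $H$ denoting Shannon entropy, define
$$D_r=\log\frac{N!}{(N-r)!}-H(T_1,\dots,T_r).$$
Always $0\le D_r\le r\log N$.

**Problem Description.** We want the least space with which a certified sketch achieves $E\,W_r\le\epsilon r$ for every $r$, on all distributions satisfying $D_r\le Ir$ for every $r$.

### 2.2 Related Work

**Deterministic summaries.** Greenwald and Khanna [7] achieve absolute error $\epsilon N$ with $O(\epsilon^{-1}\log\epsilon N)$ elements. Weighted inputs are treated in [1], and a left-right symmetric version appears in [8]. Section 3 builds on these representations. The relative error variant in [3] can need linear space [16], and the bound of [15] is cubic in $\log\epsilon N$. Sketches over a known integer universe [4, 12] lie outside the comparison model.

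**Randomized sketches.** Gupta and Zane [11] and Zhang et al. [16] sample at geometrically decreasing rates and keep the smallest samples at each rate. We use this multi-layer sampling to choose pivots. The sketch of [2] compacts large elements exponentially more often than small ones, and our rates in Section 3 follow that idea. The strongest published bounds for sketches that may err are in [6, 9].

**Random arrival orders.** Choosing pivots in one part of a stream and counting against them in the next is standard for random orders [10]. Adversaries with bounded densities are studied in smoothed online learning [13]. We know of no earlier quantile space bound in terms of the entropy of the order.

**Lower bounds.** Hung and Ting [14] and Cormode and Veselý [5] construct streams that a sketch cannot distinguish, and Lemma 8 is an argument of this kind. The randomized consequences in [5] concern worst-case space and are obtained by fixing coins that work on all inputs at once. They do not bound expected space.

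### 2.3 Preliminaries

We use the following form of Gibbs' inequality.

**Lemma 1.** *Let $Q$ be uniform on a set of size $M$, and suppose $E_Q\,2^{\Psi}\le1$. Then every random variable $T$ on that set satisfies $E\,\Psi(T)\le\log M-H(T)$.*

*Proof.* The numbers $2^{\Psi(t)}/M$ sum to at most 1, so $H(T)\le E[\log M-\Psi(T)]$. □

We also use $N!/(N-r)!\ge(N/e)^r$. The next lemma gives examples of small deficiency.

**Lemma 2.**

*(a) For a uniformly random order, $D_r=0$.*

*(b) Suppose the times are divided into fixed classes of size at least $N/m$, and the distribution is invariant under permutations within each class. Then $D_r\le r\log(em)$.*

*(c) Suppose that, given the past, each element has a density in $[1/K,K]$ with respect to one fixed continuous distribution. Then $D_r\le r(2\log K+7)$.*

*Proof.* Part (a) is immediate. For (b), condition on the class that supplies each rank. The times are then uniform without replacement within the classes, so their entropy is at least $r\log(N/(em))$.

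For (c), we may take the fixed distribution to be uniform on $[0,1]$. Let $x$ be the $r$th smallest element. Each element is at most $v\le 1$ with conditional probability at least $v/K$, so comparison with uniform order statistics gives $E\,x\le Kr/N$.

Let $J\ge0$ be the least integer with $x\le2^JKr/N$. Markov's inequality gives $E\,J\le2$, and hence $H(J)\le E[J+1]\le3$.

Any $r$ elements have joint density at most $K^r$. Therefore every value of $(T_1,\dots,T_r,J)$ with $J=j$ has probability at most
$$\frac{(K\cdot2^jKr/N)^r}{r!}\le\Big(\frac{eK^22^j}{N}\Big)^r.$$
Thus $H(T_1,\dots,T_r)\ge r\log(N/(eK^2))-2r-3$. □

## 3 A Summary for Weighted Elements

The input in this section is a sequence of pairs $(v,w)$, where the weight $w$ is a positive integer. Ranks count weight, and equal values are ordered by arrival. We build a deterministic summary whose error is small when the weights are large.

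### 3.1 The Algorithm

The summary is a sorted list $y_1,\dots,y_n$. Gap $i$ lies between $y_i$ and $y_{i+1}$, and gaps $0$ and $n$ are unbounded.

Each $y$ carries three masses. Mass $L(y)$ moves left when $y$ is deleted, and masses $R_0(y)\le R(y)$ move right. We report
$$r^-(x)=\sum_{y\le x}R_0(y),\qquad r^+(x)=\sum_{y\le x}L(y).$$

Gap $i$ has a *credit* $\sigma_i\ge0$, which pays for mass that crosses it. Initially there is one gap, with credit 0. We maintain the invariant
$$L(y_i)-\sigma_{i-1}=R(y_i)-\sigma_i\ge0,\tag{1}$$
and call this common value the *timer* of $y_i$. Put $\rho_i=(1+1/k)^i-1$.

**Algorithm 1: Weighted Summary**

*Insert$(v,w)$.*

1. Add $v$ to the list with $L=R=R_0=w$. Both new gaps receive the credit $\sigma$ of the gap that contained $v$.
2. If $w\le\sigma$, delete $v$.
3. Otherwise, if $n>3k\log(w_{\rm tot}+1)+1$, call Press. Here $w_{\rm tot}$ is the total weight inserted.

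*Press.* Run a clock. While it runs, each $\sigma_i$ grows at rate $\rho_i$, and each $R(y_i)$ grows at rate $\rho_i-\rho_{i-1}$. Stop when some timer is zero, and delete one such element.

*Delete$(y_i)$.* Add $L(y_i)$ to $L(y_{i-1})$. Add $R(y_i)$ and $R_0(y_i)$ to the corresponding masses of $y_{i+1}$, if it exists. Join the two adjacent gaps into one with credit $\sigma_{i-1}-L(y_i)=\sigma_i-R(y_i)$.

During Press, both expressions in (1) fall at rate $\rho_{i-1}$. A deletion raises both expressions for each neighbor by the mass $L$ or $R$ passed to it. So (1) holds after every insertion is completed.

Since $\sigma_0$ stays 0, the first element is never deleted. The mass $L$ only moves left and $R_0$ only moves right, so the summary is certified.

### 3.2 Precision and Space Complexity

The list always has $O(k\log(w_{\rm tot}+1))$ elements.

In a call to Press, the timer of $y_n$ is at most $w_{\rm tot}$ and falls at rate $\rho_{n-1}\ge w_{\rm tot}^3$. The call therefore lasts at most $w_{\rm tot}^{-2}$, and **the clock runs for total time at most 2**.

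**Lemma 3.** *Let the total weight be at most $N$, and let $k\ge4\log N+2$. Fix $x$, and let $W$ be the largest width at a value at most $x$. Then*
$$kW\le12\sum_{(v,w):\,v\le x}w\Big(1+\log^+\frac Ww\Big).$$

*Proof.* The number $W$ is an integer at most $N$, and we may assume $W\ge1$. Let $i(x)$ be the current number of stored elements that are at most $x$, so that $x$ lies in gap $i(x)$. Let $\tau(x)$ be the integral of $\rho_{i(x)}$ over clock time.

*Width and credit.* The width at $x$ changes only when an endpoint of its gap is deleted. It then grows by at most the mass $L$ or $R$ that crosses $x$, and the credit of the gap falls by exactly that mass. So the width and the total crossing mass are both at most $\tau(x)$.

Since $\tau$ is nondecreasing in $x$, we have $\tau(x)\ge W$ at the end. Consider the execution up to the first moment when $\tau(x)=W$. During this period the credits of gaps $0,\dots,i(x)$ are at most $W$, because their maximum grows only during Press, at rate at most $\rho_{i(x)}$.

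Write $G(y)=L(y)+R(y)$. Let $w_x$ be the total input weight at values at most $x$. Let $S$ be the sum of $G(y)$, taken at deletion, over the elements $y\le x$ deleted in this period.

*Accounting for credit.* Let $\Gamma=\sum_{j<i(x)}\sigma_j$. A deletion of $y\le x$ by Press lowers $\Gamma$ by at most $G(y)$. So does an insertion of $y\le x$ together with its immediate deletion. Nothing else lowers $\Gamma$. By (1), the final value of $\Gamma$ is at most $\sum_{y\le x}L(y)\le w_x+W$.

Now integrate the identity $k\rho_i=\sum_{j<i}\rho_j+i$ at $i=i(x)$. Using $i(x)\le w_x$ and the bound on clock time, we get
$$kW\le S+3w_x+W.\tag{2}$$

*Accounting for deletions.* Define $f(g)=g\log(2eW/g)$ for $0<g\le2W$, and $f(g)=f(2W)$ for larger $g$. This function is concave and nondecreasing. Let $\Phi=\sum_{y\le x}f(G(y))$.

Suppose $y_i\le x$ is deleted, with masses $L$ and $R$. By the deletion rule and (1) for its neighbors,
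$$L\le\sigma_{i-1}\le R(y_{i-1}),\qquad R\le\sigma_i\le L(y_{i+1}),$$
where the last inequality is omitted if $y_{i+1}$ does not exist. Thus each piece $g\in\{L,R\}$ is at most $W$, and any element that receives it already has total mass at least $g$.

By concavity, the piece raises $\Phi$ by at most $f(2g)-f(g)=f(g)-2g$. Also $f(L)+f(R)-f(L+R)\le L+R$, since binary entropy is at most 1. The deletion therefore lowers $\Phi$ by at least $L+R=G(y_i)$.

There are three ways for $\Phi$ to rise:

- An insertion adds $f(2w)\le w(3+2\log^+(W/w))$.
- Press adds total mass $W$ to the elements at most $x$.
- Mass at most $W$ crosses $x$ from the right.

Every element has $G\ge2$, so the last two sources add at most $2Wf'(2)=2W\log W$. As $\Phi\ge0$,
$$S\le\sum_{v\le x}w\big(3+2\log^+(W/w)\big)+2W\log W.$$
Substitute this into (2) and use $2\log W+1\le k/2$. □

**Corollary 1.** *Given $\epsilon\in(0,1)$ and an upper bound $N\ge2$ on the length, a deterministic sketch with $O(\epsilon^{-1}\log^2N)$ elements guarantees $W_r\le\epsilon r$ for all $r$.*

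*Proof.* Use unit weights and $k=\lceil12(1+\log N)/\epsilon\rceil$. □

## 4 Space Reduction by Bundling

**Overview of the Algorithm.** Lemma 3 charges about $\log(W/w)$ for each element that arrives in a bundle of weight $w$. We therefore try to form large bundles.

We sample pivots at the beginning of a block of time and count the later elements that fall between them. This fails when some gap receives too many elements. We will show that such a failure makes the arrival times compressible. A sequence of stages tries shorter and shorter blocks, and each stage works on the elements left by its predecessors.

### 4.1 The Algorithm

Write times in base $b=1024$, most significant digit first. For $j\ge1$, a *$j$-block* is a maximal set of times with the same number of digits and the same first $j$ digits. A time with at most $j$ digits forms a block by itself.

In a larger block, the times whose digit $j+1$ is less than 16 form the *training part*. This is the first $1/64$ of the block.

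Stage $a=0,1,2,\dots$ draws an integer $j_a$ uniformly from $[2^a,2^{a+1})$, once, and uses $k_a=\lceil k/2^a\rceil$. It treats each $j_a$-block $B$ separately, as follows. Here $C$ is a large absolute constant.

**Algorithm 2: Stage $a$ in block $B$**

1. If $B$ is a single time, pass the element on.
2. During the training part, give each incoming element an independent *height*, which is at least $\ell$ with probability $2^{-\ell}$. Layer 0 keeps the $k$ smallest of these elements. For $1\le\ell\le\log|B|$, layer $\ell$ keeps the $k_a$ smallest of height at least $\ell$. Pass every training element on.
3. After training, the kept elements are the *pivots*. A gap between consecutive pivots $p<p'$ has as its *level* the least $\ell$ such that layer $\ell$ is not filled by elements at most $p$. Its *capacity* is 0 if $\ell=0$, and $C2^\ell$ otherwise.
4. If a later element falls in such a gap and the gap's counter is below capacity, increment the counter. The element is *absorbed*. Otherwise pass it on.
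5. At the end of $B$, output every gap with a nonzero counter, and clear the stage.

An arriving element enters stage 0. At time $t$, only the stages with $2^a\le\log_bt$ need to be run, since the others pass everything on.

We keep two copies of Algorithm 1, called upper and lower. An element that is never absorbed enters both with weight 1. An output gap $(p,p')$ with counter $w$ enters the upper copy as $(p,w)$ and the lower copy as $(p',w)$.

The bound $r^+(x)$ is the upper bound of the upper copy, plus the pending counters with $p\le x$. The bound $r^-(x)$ is the lower bound of the lower copy, plus the pending counters with $p'\le x$. These bounds always hold.

**Theorem 1.** *There is an absolute constant $C_0$ such that this sketch has the following properties at every time $N\ge2$ with $k\ge C_0\log N$. It is certified and stores $O(k\log N)$ elements. For every stream distribution independent of its coins and every $1\le r\le N$,*
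$$E\,W_r=O\Big(\frac{r+D_r}{k}\Big).$$

The space bound is immediate. Stage $a$ stores at most $k+k_a\log N$ elements, and only stages with $2^a\le\log N$ are run. The rest of this section bounds the width.

### 4.2 Quality of the Randomization

Fix $r$, and let $x$ be the $r$th smallest element. Call the elements at most $x$ *small*, and identify them with their ranks $1,\dots,r$. We choose three large constants in the order $n_0$, $C$, $C_0$. Every stage that is run has $k\ge k_a\ge C_0$.

An element *reaches* stage $a$ if no earlier stage absorbs it. Let $A_a$ be the set of small elements that reach stage $a$ and whose $2^a$-block contains at least $k$ such elements. Then $A_0\supseteq A_1\supseteq\cdots$, and these sets are eventually empty. Our main task is to bound
$$X=\sum_a2^a|A_a|.$$

For a $j_a$-block $B$, let $n_B$ be the number of small elements in it that reach stage $a$. Either all of them lie in $A_a$ or none does. Call $B$ *trained* if at least $k$ of them belong to its training part. Only a trained block can have a gap of positive capacity whose left pivot is small, and in that case its $n_B$ elements lie in $A_a$.

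For the analysis, imagine that there are layers for all $\ell\ge0$. For a trained block, let $\ell_B\ge1$ be the first layer that is not filled by small elements. The actual pivots form an initial part of the imagined pivots. They include all the small imagined pivots unless $2^{\ell_B}>|B|$.

**Lemma 4.** *Fix the stream, the earlier stages and $j_a$, and let $B$ be trained. The gaps with a small left pivot have levels at most $\ell_B$, and at most $k_a$ of them have any given level $\ell\ge1$. Moreover, $E\,2^{\ell_B}\le6n_B/k_a$.*

*Proof.* Levels are nondecreasing from left to right. A gap of level $\ell$ ends at the next training element of height at least $\ell$, which takes a place in layer $\ell$. This gives the first assertion.

Put $u=n_B/k_a\ge1$. For $\ell\ge1$, the event $\ell_B>\ell$ requires $k_a$ small training elements of height at least $\ell$. Markov's inequality for the number of pairs of such elements bounds its probability by $2u^24^{-\ell}$. Hence
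$$E\,2^{\ell_B}\le1+\sum_{\ell\ge0}2^\ell\min(1,2u^24^{-\ell})\le6u.\qquad\square$$

Call a string of base-$b$ digits *balanced* if every digit has frequency in $[1/(2b),2/b]$. Training digits make up between $1/128$ and $1/32$ of a balanced string. Call a string *skewed* if it has length at least $n_0$ and is not balanced. Let $\mathrm{cov}(\omega)$ be the largest total length of disjoint skewed substrings of $\omega$.

For a set $A$ of small elements and $j\ge1$, group $A$ by $j$-blocks, ignoring blocks that are single times. In each group, list digit $j+1$ of the arrival times in increasing order of element value. Let $\mathrm{cov}_j(A)$ be the sum of $\mathrm{cov}$ over these strings.

**Lemma 5.** *Given the stream, the earlier stages and $j_a=j$,*
$$E\,|A_{a+1}|\le|A_a|/8+4\,\mathrm{cov}_j(A_a).$$

*Proof.* Only $j$-blocks $B$ with $n=n_B\ge k$ can contribute to $A_{a+1}$, and their elements lie in $A_a$. Fix such a block, and let $\omega$ be its string.

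The *head* of $\omega$ is the prefix ending at its $k$th training element, or all of $\omega$ if there is none. If $B$ is trained, cut the rest into *segments*, one for each imagined gap with a small left pivot. Each segment ends at the next imagined pivot, except the last, which may be empty. A segment of level $\ell$ is *long* if its length exceeds $C2^\ell$.

*The head.* If the head is not skewed, each digit occurs in it at most $k/2$ times. Indeed, the head is either shorter than $n_0$, or balanced and of length at most $128k$.

An element of $A_{a+1}$ lies in a $(j+1)$-block from which at least $k$ small elements were passed on. At least half of those lie outside a head that is not skewed. It therefore suffices to show that the expected number of small elements passed on, excluding such a head, is at most $n/16+2\,\mathrm{cov}(\omega)$.

Every such element falls under one of the following four cases.

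1. *It is a training element.* Since $\omega$ is balanced or skewed, there are at most $n/32+\mathrm{cov}(\omega)$ of these.
2. *It lies in a skewed head or a skewed segment.* There are at most $\mathrm{cov}(\omega)$ of these.
3. *It lies in a long segment that is not skewed.*
4. *It lies in a last segment that is not long, or $2^{\ell_B}>|B|$.*

To see that the list is complete, suppose $2^{\ell_B}\le|B|$ and consider a segment that is neither last nor long. Its gap receives only small elements, and no more than its capacity. All its non-training elements are absorbed.

For case 3, take $C\ge n_0$, so that the segment is balanced. If it contains $g$ training elements, its length is at most $128g$. Being long, it therefore has length at most $(128g)^2/(C2^\ell)$.

Reveal the heights in increasing order of value. Given the heights before a segment, its level $\ell$ is determined, and $g$ is dominated by a geometric variable of mean $2^\ell$. So the conditional expectation of $g^2$ is at most $2\cdot4^\ell$. By Lemma 4, the expected contribution of case 3 is at most
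$$\frac{2^{15}}{C}\,E\sum_{\text{segments}}2^\ell\le\frac{2^{15}}{C}\cdot2k_a\,E\,2^{\ell_B}\le\frac{12\cdot2^{15}}{C}\,n\le\frac n{64}.$$

For case 4, Lemma 4 and Markov's inequality bound the expected contribution by
$$\frac{6Cn}{k_a}+n\cdot\frac{6n}{k_a|B|}\le\frac n{64},$$
when $C_0$ is large. Adding the four cases proves the claim. □

Define
$$Y=\sum_a\ \sum_{2^a\le j<2^{a+1}}\mathrm{cov}_j(A_a).$$
Average Lemma 5 over $j_a$, multiply by $2^{a+1}$, and sum over $a$. This gives $E\,X\le r+\frac14E\,X+8\,E\,Y$, and so
$$E\,X\le2r+11\,E\,Y.\tag{3}$$

### 4.3 From Failures to Entropy

Let $N$ have $h$ digits. Define the *lag* of a time to be $h$ minus its number of digits. Let $Z$ be the total lag of the small elements.

**Lemma 6.** *$E\,X=O(r+D_r)$ and $E\,Z=O(r+D_r)$.*

*Proof.* Let $Q$ be the distribution under which $T_1,\dots,T_r$ are independent and uniform on $\{1,\dots,b^h-1\}$. Since $b^h\le bN$, Lemma 1 shows that
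$$E_Q\,2^\Psi\le1\quad\Longrightarrow\quad E\,\Psi\le D_r+r\log(eb).\tag{4}$$
Under $Q$, each lag is at least $d$ with probability at most $b^{-d}$. Hence $E_Q\,2^{Z-r}\le1$, which proves the bound on $Z$.

By the Chernoff bounds, a uniform string of length $u$ is unbalanced with probability at most $2b\,e^{-u/(8b)}$. Put $\gamma=1/(16b)$. For a uniform string $\omega$ of length $n$, summing over all families of disjoint substrings gives
$$E\,2^{\gamma\,\mathrm{cov}(\omega)}\le\Big(1+\sum_{u\ge n_0}2b\,e^{-u/(16b)}\Big)^n\le2^{\gamma n/100},\tag{5}$$
when $n_0$ is large.

Now let $\mathcal A=(A_a)$ be any *fixed* decreasing, eventually empty sequence of subsets of $\{1,\dots,r\}$. Define $X(\mathcal A)$ and $Y(\mathcal A,T)$ by the formulas above.

Under $Q$, condition on the number of digits and the first $j$ digits of every time. The strings defining $\mathrm{cov}_j$ are then independent and uniform. Applying (5) for each $j$, from the largest downwards, gives
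$$E_Q\,2^{\gamma(Y(\mathcal A,T)-X(\mathcal A)/100)}\le1.$$

A sequence $\mathcal A$ is determined by the number of its sets that contain each index. Consequently $\sum_{\mathcal A}2^{-r-\sum_a|A_a|}=1$, and (4) applies to
$$\Psi(T)=\max_{\mathcal A}\Big[\gamma\Big(Y(\mathcal A,T)-\frac{X(\mathcal A)}{100}\Big)-r-\sum_a|A_a|\Big].$$

The maximum includes the sequence produced by the algorithm, whatever its coins. Choose a constant $a_0$ with $2^{-a_0}\le\gamma/100$. Then $\sum_a|A_a|\le a_0r+\gamma X/100$, and we obtain
$$E\,Y\le E\,X/50+O(r+D_r).$$
Since $X$ is bounded, combining this with (3) proves the lemma. □

### 4.4 Precision

Let $V$ be the sum of $C2^{\ell_B}$ over all trained blocks of all stages. A query value at most $x$ lies in at most one gap of each block. The counters of these gaps sum to at most $V$. By Lemma 4,
$$E\,V\le6C\sum_a\frac{E\,|A_a|}{k_a}\le\frac{6C}{k}\,E\,X.\tag{6}$$

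**Lemma 7.** *For either copy of Algorithm 1, the largest width $W$ at a value at most $x$ satisfies $kW=O(r+X+Z+kV)$.*

*Proof.* Each input of value at most $x$ is either a small element that was never absorbed, or a gap with a small left pivot. We assign a price $\lambda$ to each such input. Let $d$ be the lag of its time or block.

- An element that was never absorbed has $\lambda=8+d+21\cdot2^a$, where $a$ is the first index for which it is not in $A_a$.
- A gap of level $\ell$, from block $B$ of stage $a$, has $\lambda=8+d+21\cdot2^a+(\ell_B-\ell)$.

For given $d$ and $a$, there are at most $kb^{2^a}$ inputs of the first kind, by the definition of $A_a$. There are at most $b^{2^{a+1}}=2^{20\cdot2^a}$ blocks of stage $a$, each with at most $k$ relevant gaps per level. Summing the geometric series gives
$$\sum2^{-\lambda}\le\frac{2k+4k}{256}\le\frac k{24}.$$

Since $\log^+z\le z$, we have $w\log^+(W/w)\le w\lambda+W2^{-\lambda}$. Lemma 3 now yields
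$$kW\le24\sum w(1+\lambda).$$

We bound this sum in three parts.

First, in one block the terms $w(\ell_B-\ell)$ total at most
$$\sum_{\ell\le\ell_B}k_aC2^\ell(\ell_B-\ell)\le2kC2^{\ell_B}.$$
Over all blocks they contribute at most $2kV$.

Second, charge the remaining price $9+d+21\cdot2^a$ to each element represented by an input. A small element absorbed at stage $a$ belongs to $A_a$. One that was never absorbed belongs to $A_0,\dots,A_{a-1}$, and $2^a=1+\sum_{a'<a}2^{a'}$. The small elements thus contribute $O(r+X+Z)$.

Third, an element that is not small can be represented only if it was absorbed in a gap containing $x$. There are at most $V$ such elements, and each has price $O(\log N)=O(k)$. □

*Proof of Theorem 1.* The reported bounds change only at stream values, so it suffices to consider queries at most $x$. The width there is at most $V$ plus the widths of the two copies. Apply Lemma 7, inequality (6) and Lemma 6. □

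## 5 Lower Bounds

We first show how a certified sketch loses information. We then give a distribution on which the loss cannot be avoided.

### 5.1 Hidden Elements

Fix a stream, the sketch's coins, and a value $q$ that is not in the stream. Call an element $y<q$ *hidden* if, after processing $y$ or some later element, the sketch stores no element of $[y,q)$.

**Lemma 8.** *The width of a certified sketch at $q$ is at least the number of hidden elements.*

*Proof.* Move all hidden elements to just above $q$, keeping their order and their arrival times. The only pairs of elements whose order changes are pairs $y<z<q$ with $y$ hidden and $z$ not hidden.

Consider a moment at which no element of $[y,q)$ is stored after $y$ has arrived. By then $y$ has been dropped. The element $z$ has not yet arrived, since otherwise it would be hidden too. So $y$ and $z$ are never compared. Also, no hidden element is stored at the end.

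The sketch therefore runs identically on the modified stream and gives the same answer at $q$. Its interval must contain the rank of $q$ in both streams. □

### 5.2 The Hard Distribution

A *gadget* has $n=m\beta$ elements, labelled $1,\dots,n$, where $\beta$ is even. They arrive in $m$ periods, and period $t$ delivers the labels $(t-1)\beta+1,\dots,t\beta$. At the end of period $t$, a label $i\le t\beta$ has *age* $t\beta-i+1$.

Put $\theta=1/(4(3+\ln m))$. Draw independent variables $\xi_1,\dots,\xi_m$ with
$$\Pr(\xi_t\ge z)=\min(1,\theta\beta/z)\qquad(z>0).$$
At the end of period $t$, *retire* all labels of age at most $\xi_t$ that have not yet been retired.

The values are ordered as follows. First come the labels that are never retired, in increasing order. Next comes the query value $q$. Last come the retired labels, with later retirements first, and in increasing order of label within each retirement.

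Each retirement removes a suffix of the remaining labels. Hence the labels present just before $\xi_t$ is used appear in increasing order, followed by those already retired. In particular, **the relative order of the first $t\beta$ labels depends only on $\xi_1,\dots,\xi_{t-1}$**.

The gadget may be interleaved with elements outside its value range. We require these elements, and the arrival order within the periods, to be independent of its variables $\xi_t$.

Let $s_t$ be the number of gadget elements stored at the end of period $t$, and put $\eta_m=\sum_{i\le m}1/i$.

**Lemma 9.** *Let $0<\epsilon\le2^{-11}$ and $\beta\ge1/\epsilon$. If a certified sketch has expected width at most $2\epsilon n$ at $q$, then*
$$\frac1m\sum_{t=1}^mE\,s_t\ge\frac{\eta_m}{2^{16}\epsilon}.$$

*Proof.* Put $\delta=1024\epsilon\le1/2$. Consider only labels $i$ in the first half of their period's batch, and pairs $(i,t)$ with $i\le t\beta$. The age $\alpha$ of such a pair exceeds $\beta/2$.

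Call $(i,t)$ a *near miss* if $(1-\delta)\alpha\le\xi_t<\alpha$. This has probability $\kappa/\alpha$, where $\kappa=\theta\beta\delta/(1-\delta)$. Call the pair *guarded* if a gadget element with age in $((1-\delta)\alpha,\alpha]$ is stored at the end of period $t$.

Suppose that $i$ is never retired and has a near miss at an unguarded pair $(i,t)$. Every element in the value interval from $i$ to $q$ is a never-retired label at least $i$. If such a label has arrived by period $t$, its age lies in $(\xi_t,\alpha]$, so it is not stored. Thus $i$ is hidden.

For a fixed $i$, the probabilities of the events $\xi_t\ge(1-\delta)\alpha$ sum to at most
$$\sum_t\frac{2\theta\beta}{\alpha}\le2\theta(3+\ln m)=\frac12.$$
Let $F_{i,t}$ be the event that $(i,t)$ is a near miss and none of these events occurs at another period. The events $F_{i,t}$ are disjoint in $t$. Each has probability at least $\kappa/(2\alpha)$, and each implies that $i$ is never retired.

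The labels stored at the end of period $t$ are independent of $\xi_t$. Therefore
$$\Pr(i\text{ is hidden})\ge\sum_t\frac\kappa\alpha\Big(\frac12-\Pr\big((i,t)\text{ is guarded}\big)\Big).\tag{7}$$

For a fixed $t$, the sum of $1/\alpha$ over the labels considered is at least $\eta_t/2\ge t\eta_m/(2m)$. Over all pairs it is at least $m\eta_m/4$.

A stored element of age $\alpha'$ guards only ages in $[\alpha',\alpha'/(1-\delta))$. Among the pairs considered, their reciprocals sum to at most
$$\frac2\beta+\ln\frac1{1-\delta}\le3\delta.$$

Summing (7) over $i$ and using Lemma 8, the expected width at $q$ is at least
$$\kappa\Big(\frac{m\eta_m}8-3\delta\sum_tE\,s_t\Big).$$

If the lemma failed, we would have $\sum_tE\,s_t\le m\eta_m/(48\delta)$. Since $\theta\eta_m\ge1/16$, the expected width would be at least
$$\frac{\kappa m\eta_m}{16}\ge\frac{\delta n}{256}=4\epsilon n,$$
a contradiction. □

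### 5.3 Space Complexity

**Theorem 2.** *Let $N$ be sufficiently large, $0\le I\le\log N$, and $N^{-1/4}\le\epsilon\le2^{-11}$. There is a distribution on streams of length $N$, with $D_r\le Ir$ for all $r$, that has the following property. If a certified sketch satisfies $E\,W_r\le\epsilon r$ on it for all $r\ge\sqrt N$, then at some fixed time its expected space is*
$$\Omega\Big(\frac{1+I}\epsilon\log N\Big).$$

*Proof.* Let $m$ be the largest power of two with $m\le N^{1/4}$ and $\log(2em)\le I$, or let $m=1$ if there is none. Then $\eta_m=\Omega(1+I)$. Divide time into $m$ periods of length $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$.

For every power of two $n$ in $[\sqrt N,N/4]$, use an independent gadget of size $n$ with these periods. Its batch size satisfies $\beta=n/m\ge N^{1/4}\ge1/\epsilon$. Give the gadgets disjoint value ranges, with smaller gadgets at smaller values.

The gadgets use at most $N/(2m)$ times in each period. Fill the other times with larger values, and shuffle each period uniformly.

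If $m=1$, the order is uniform and $D_r=0$. Otherwise Lemma 2(b) gives $D_r\le r\log(2em)\le Ir$.

The query of the gadget of size $n$ has rank less than $2n$, so its expected width is at most $2\epsilon n$. Apply Lemma 9 to each of the $\Omega(\log N)$ gadgets and add the bounds. The expected space, averaged over the ends of the periods, is $\Omega(\epsilon^{-1}\eta_m\log N)$. □

**Corollary 2.** *Let $N$ be sufficiently large, $0\le I\le\log N$, and $N^{-1/4}\le\epsilon\le1/\log N$. The least space of a certified sketch with $E\,W_r\le\epsilon r$ for all $r$, on all distributions with $D_r\le Ir$ for all $r$, is $\Theta(\frac{1+I}\epsilon\log N)$. On unrestricted streams, the expected space must be $\Omega(\epsilon^{-1}\log^2N)$ throughout the range $N^{-1/4}\le\epsilon\le2^{-11}$.*

*Proof.* For the upper bound, use Theorem 1 with $k$ a large constant times $(1+I)/\epsilon$. Both lower bounds are instances of Theorem 2. □

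**Corollary 3.** *Let $\epsilon\le2^{-11}$ and $\epsilon N\ge4$. There is a distribution on which every certified sketch with $E\,W_N\le\epsilon N$ has expected space $\Omega(\epsilon^{-1}\log\epsilon N)$ at some fixed time.*

*Proof.* Use one gadget with $\beta=2\lceil1/(2\epsilon)\rceil$ and $m=\lfloor N/\beta\rfloor$, followed by larger elements. Then $n\ge N/2$, and Lemma 9 applies. □

Thus the space bound of Greenwald and Khanna [7] is optimal even among zero-error randomized algorithms.

## 6 Conclusions

We have determined how the space of certified relative error sketches depends on the entropy of the arrival order. Within the range of Corollary 2, each bit of deficiency per element costs $\Theta(\epsilon^{-1}\log N)$ stored elements. This extends the average-case analysis of [16] from i.i.d. streams to arbitrary distributions, and it shows that a sketch's own coins cannot remove the cost.

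The bounds match for each class $D_r\le Ir$, and not for each distribution. A sorted stream, for example, has large deficiency but is easy to summarize. The width guarantee is an expectation for each $r$, although the reported bounds hold for all queries with certainty. The constants in our analysis are large, and we have not evaluated the sketch experimentally.

It remains open to determine the optimal space when $(1+I)/\epsilon$ is much smaller than $\log N$, and to decide whether a deterministic sketch can satisfy Theorem 1.
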